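# When Does the Ordering ICA Overlearn? Sharp High-Dimensional Thresholds for Its Gaussianity Test

Claude

*Autonomous unpublished manuscript*

*Abstract*—The ordering ICA of Matsuda and Yamaguchi stops extracting components when their non-Gaussianity falls below a parameter-free threshold derived from the Akaike information criterion. We ask how few samples are needed before this test accepts an overlearned component as a source. We consider $M$ i.i.d. samples of $N$ sources with uniformly bounded densities and moments. The non-Gaussian sources have kurtoses bounded away from zero, and the number of Gaussian sources tends to infinity. If each step is maximized globally, then for every sequence $M\ge N+3$, with probability tending to one, all accepted components are true non-Gaussian sources up to an error $O(\sqrt{N/M})$. Local maximization suffices when at most a quarter of the sources are non-Gaussian. For global maximization, we also find the sample size needed to count the sources, including its leading constant. The guarantee fails for even $M\le N+2$ and for a fixed positive number of Gaussian sources. It also fails for the quadratic simplification of the test, whose overlearning threshold on Gaussian noise is $M\sim N^2/8$.

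*Index Terms*—Akaike information criterion, high-dimensional statistics, independent component analysis (ICA), kurtosis, overlearning.

## I. INTRODUCTION

In the linear model of independent component analysis (ICA), one observes $M$ samples of

$$\mathbf x=\mathbf A\mathbf s \tag{1}$$

where $\mathbf A$ is an unknown invertible $N\times N$ matrix and $\mathbf s$ has independent coordinates. An unknown number $K$ of these sources are non-Gaussian. The ordering ICA of Matsuda and Yamaguchi [1] estimates $K$ while it separates the sources. It extracts uncorrelated components one at a time, and chooses the $i$th component so that its sample kurtosis $\hat\alpha_i$ maximizes

$$\Upsilon(\kappa)=\kappa-2\log\frac{\kappa+2}{2}. \tag{2}$$

It stops, rejecting the current component, as soon as

$$\Upsilon(\hat\alpha_i)<\tau_i:=\frac{2n_i(n_i+1)}{M},\qquad n_i=N-i+1. \tag{3}$$

The number of accepted components is the estimate $\hat K$.

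Rule (3) is obtained in [1] by applying the Akaike information criterion (AIC) to a misspecified model and then replacing a sum by its largest term. The evidence for it is experimental, and there is a reason to distrust it in small samples. Kurtosis-based ICA overlearns: in Gaussian noise it finds components with extreme kurtoses, which are either spikes or nearly binary sequences. Nothing in the derivation of (3) accounts for these artifacts. How small can $M$ be before the test accepts one of them?

We show that, when there are many Gaussian sources, the test remains safe down to $M=N+3$. This is only two samples more than centering and whitening require. The reason lies in the two tails of $\Upsilon$. Since $\Upsilon$ grows linearly at $+\infty$, the best spike scores about $N^2/M$ when $M\ll N^2$, which is half of $\tau_1$. Since $\Upsilon$ diverges only logarithmically at $-2$, the best nearly binary component scores at most about $4M\log 2/(M-N-1)$. This can exceed $\tau_1$ only when $M\le N+2$.

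Under the assumptions of Section III-A, the contributions are as follows.

1. For $N+4\le M=o(N^2)$, the largest non-Gaussianity of any component is asymptotically $\tau_1/2$ (Theorem 1).
2. If $N-K\to\infty$ and $M\ge N+3$, every accepted component is a true source. This holds for global maximization, and for local maximization when $K\le N/4$ (Theorem 2).
3. In the same setting with global maximization, we determine which sources are counted and the sharp sample size for $\hat K=K$. The number $K$ may be as large as $N-o(N)$ (Theorem 3).
4. Neither $M\ge N+3$ nor $N-K\to\infty$ can be dropped, and $\Upsilon$ cannot be replaced by its quadratic approximation (Theorem 4).

Section II reviews earlier work. Section III states the guarantees, and Section IV gives their limits. Section V concludes. All proofs are in the appendices.

## II. RELATED WORKS

### A. Estimation of the Number of Non-Gaussian Sources

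The ordering ICA is built on the fast ICA [2], and an accelerated version appears in [3]. The extraction theorem in [1] concerns population kurtoses. To our knowledge, no error bound for rule (3) has been proved. Other tests for $K$, such as [4] and [5], work in a fixed dimension and are calibrated by simulation or resampling. For principal component analysis, Bai, Choi, and Fujikoshi [6] showed that the AIC can become consistent when the dimension grows. Theorems 3 and 4 show a similar effect for ICA, where the noise level is set by spikes and not by eigenvalues.

### B. Overlearning

Särelä and Vigário [7] described spike-like overlearning in ICA. Bickel, Kur, and Nadler [8] studied which distributions appear as projections of high-dimensional Gaussian data. Grozavescu and Girolami [9] showed that the sample kurtosis attains $-2$ when $M$ is even and there are at least $M-1$ Gaussian coordinates. Theorem 4 shows that the artifact still defeats (3) with one more sample. Theorem 1 shows that it does not with two more.

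### C. Sample Kurtosis in High Dimensions

For Gaussian data, the uniform error of the sample fourth moment has the order $\sqrt{N/M}+N^2/M$; see Al-Ghattas, Chen, and Sanz-Alonso [10]. The closest work on ICA is by Auddy and Yuan [11]. They showed that maximizing the sample kurtosis is consistent for $M\gg N^2$ and inconsistent for $M\ll N^2$. With all sources non-Gaussian, they also established the minimax rate $\sqrt{N/M}$ and attained it for $M\gtrsim N^2$ by an algorithm with a special initialization.

These bounds have unspecified constants, so they cannot decide a comparison with $\tau_1$, which has the same order $N^2/M$. We obtain the leading constant, and we treat the whole range of $M$, including $M-N=O(1)$. Moreover, at the threshold $M\asymp N^2$ the error of the sample cumulant tensor does not tend to zero. Perturbation bounds for deflation that assume a small tensor error, such as [12], are therefore not enough.

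Three ingredients of our proofs are borrowed. The separation of large and ordinary samples follows Adamczak et al. [13]. The identification of local maximizers with sources is a perturbed form of the argument of Delfosse and Loubaton [14]. The construction of a nearly binary component is the second-moment argument for random number partitioning of Karmarkar et al. [15].

## III. GAUSSIANITY TEST IN HIGH DIMENSIONS

### A. Setting

We let $N\to\infty$. The numbers $M$ and $K$, the matrix $\mathbf A$, and the source distributions may depend on $N$. An event holds *with high probability* (w.h.p.) if its probability tends to one. We assume the following throughout, with constants $\beta$ and $\beta_q$ that do not depend on $N$.

1. The samples $\mathbf s_1,\dots,\mathbf s_M$ are i.i.d. Their coordinates are independent, with mean 0 and variance 1.
2. Every source $s_k$ has a density bounded by $\beta$, and $E|s_k|^q\le\beta_q$ for every $q\ge1$.
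3. The kurtoses $\kappa_k=E(s_k^4)-3$ satisfy $|\kappa_k|\ge1/\beta$ for $k\le K$. The other $N-K$ sources are Gaussian.

The generalized Gaussian sources used in [1] satisfy these assumptions. We write $\Upsilon_k=\Upsilon(\kappa_k)$ and number the sources so that $\Upsilon_1\ge\dots\ge\Upsilon_K$.

The data are centered and whitened, so we may work in source coordinates. Let $\hat E$ be the sample average, $\bar{\mathbf s}=\hat E\mathbf s$, and $\hat\Sigma=\hat E(\mathbf s-\bar{\mathbf s})(\mathbf s-\bar{\mathbf s})^T$. A *component* is a vector $b\in\mathbb R^N$ with $b^T\hat\Sigma b=1$. Its values are $y_t=b^T(\mathbf s_t-\bar{\mathbf s})$, and its sample kurtosis is $\hat\kappa(b)=\hat E y^4-3$. The $k$th source corresponds to the standard basis vector $e_k$.

Let $\hat T$ be the symmetric four-linear form with

$$\hat T(u^4)=\hat E\big(u^T(\mathbf s-\bar{\mathbf s})\big)^4-3(u^T\hat\Sigma u)^2$$

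where powers denote repeated arguments. Then $\hat\kappa(b)=\hat T(b^4)$ for every component $b$.

Step $i$ of the algorithm chooses a component $b^{(i)}$ in

$$V_i=\{b:\ b^T\hat\Sigma b^{(j)}=0\text{ for all }j<i\}$$

and applies (3) to $\hat\alpha_i=\hat\kappa(b^{(i)})$. A run is *global* if every $b^{(i)}$ maximizes $\Upsilon(\hat\kappa(b))$ over the components in $V_i$. This is the idealization used in [1]. A run is *local* if every accepted $b=b^{(i)}$, with $\lambda=\hat\alpha_i$, satisfies

$$\hat T(b^3,v)=\lambda\, b^T\hat\Sigma v \tag{4}$$

$$3\hat T(b^2,v^2)/\lambda\le v^T\hat\Sigma v+2(b^T\hat\Sigma v)^2 \tag{5}$$

for all $v\in V_i$.

To interpret these conditions, take a component $v\in V_i$ uncorrelated with $b$. The kurtosis of $b\cos\phi+v\sin\phi$ is

$$\lambda+4\phi\,\hat T(b^3,v)+\phi^2\big(6\hat T(b^2,v^2)-2\lambda\big)+O(\phi^3).$$

Hence (4) and (5) are the first- and second-order conditions for a local maximum of $\Upsilon$, and every global run is local. They also hold at every linearly stable fixed point of the fast ICA, whose Jacobian on the tangent space is $3\hat T(b^2,\cdot,\cdot)/\lambda$.

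### B. Mathematical Properties

*1) Level of Overlearning:* Let $U$ be the maximum of $\Upsilon(\hat\kappa(b))$ over all components.

**Theorem 1:** If $N+3\le M=o(N^2)$, then w.h.p.

$$\frac12-o(1)\le\frac{U}{\tau_1}\le\max\Big\{\frac12,\ \frac{2\log2}{M-N-1}\Big\}+o(1). \tag{6}$$

In particular, $U/\tau_1\to1/2$ in probability when $M\ge N+4$.

The proof is in Appendix C. Since $\log2<1$, nothing is accepted in this range, whatever optimizer is used. No condition on $K$ is needed.

*2) Absence of False Sources:* For $M\gtrsim N^2$, components can be accepted, and they must be shown to be real.

**Theorem 2:** Let $M\ge N+3$ and $N-K\to\infty$. Then w.h.p. the following holds for all global runs and, if $K\le N/4$, for all local runs. There are distinct indices $\pi(1),\dots,\pi(\hat K)\in\{1,\dots,K\}$ such that, for every $i\le\hat K$,

$$\min_{\pm}\big|b^{(i)}\pm e_{\pi(i)}\big|+\big|\hat\alpha_i-\kappa_{\pi(i)}\big|\le C\sqrt{N/M}. \tag{7}$$

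Here $C$ depends only on $\beta$ and the $\beta_q$. In particular, $\hat K\le K$.

The bound (7) does not grow with $i$, although there may be almost $N$ Gram–Schmidt steps. For $K\le N/4$, the theorem covers any number of random candidates, provided that the selected one is a linearly stable fixed point.

*3) Number of Accepted Sources:* For $\gamma>0$, define

$$K(\gamma)=\max\{k\le K:\ \Upsilon_i\ge\gamma\tau_i\text{ for all }1\le i\le k\}. \tag{8}$$

Thus $K(1)$ is the output of (3) for an oracle that knows the true kurtoses.

**Theorem 3:** Let $M\ge N+3$ and $N-K\to\infty$, and fix $\eta\in(0,1)$. Then w.h.p. every global run satisfies

$$K(1+\eta)\le\hat K\le K(1-\eta) \tag{9}$$

and $|\Upsilon_{\pi(i)}-\Upsilon_i|\le C\sqrt{N/M}$ for all $i\le\hat K$. For $K\ge1$, put

$$M_*=\max_{i\le K}\frac{2(N-i+1)(N-i+2)}{\Upsilon_i}. \tag{10}$$

Then $\hat K=K$ w.h.p. if $M\ge(1+\eta)M_*$, and $\hat K<K$ w.h.p. if $M\le(1-\eta)M_*$.

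Theorems 2 and 3 are proved together in Appendix D.

If $K=o(N)$, then $M_*\sim2N^2/\Upsilon_K$. If all non-Gaussian sources have the same kurtosis $\kappa$, the estimate jumps from $0$ to $K$ at $M\sim2N^2/\Upsilon(\kappa)$, because the threshold decreases after each acceptance. For the eight sources in Table I of [1], formula (10) gives about 4400, 13400, and 27300 for $N=20$, 30, and 40. These are evaluations of an asymptotic formula, not finite-sample guarantees.

## IV. LIMITS OF THE TEST

The Taylor approximation $\Upsilon(\kappa)\approx\kappa^2/4$ leads in [1, (35)] to the simpler stopping rule

$$\hat\alpha_i^2<\frac{8n_i(n_i+1)}{M}. \tag{11}$$

The next theorem treats this rule and the boundaries of Theorem 2.

**Theorem 4:** Consider global runs with $M\ge N+1$.

1. Let $K=0$ and $M\in\{N+1,N+2\}$. If $M$ is even, then $\hat K\ge1$ w.h.p. If $M$ is odd, then $\hat K=0$ w.h.p.
2. Let $K=0$ and $N^2/M\to\theta\in[0,\infty]$. If $\theta>8$, then w.h.p. some component is accepted by (11) at the first step. If $\theta<8$, then w.h.p. none is.
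3. Let $K=0$ and $M=o(N^2)$. If the factor 2 in (3) is replaced by a constant less than 1, then $\hat K\ge1$ w.h.p.
4. Let $d=N-K\ge1$ be fixed and $M/N^2\to\infty$. Then
$$\liminf P(\hat K>K)\ge P\big(\chi_1^2>d(d+1)/3\big)>0.$$

The proof is in Appendix E. Part 2 gives a theoretical reason to prefer $\Upsilon$ to the squared kurtosis. On Gaussian noise, the quadratic rule needs $N^2/8$ samples to avoid a false source, whereas (3) needs only $N+3$. Part 4 shows that the test is made reliable by having many Gaussian sources, and that a large sample is no substitute for them.

## V. CONCLUSION

Under the assumptions of Section III-A, and with a growing number of Gaussian sources, the globally maximized ordering ICA does not overlearn for any $M\ge N+3$. It follows the oracle rule up to a factor $1+o(1)$ in the threshold, and it counts all the sources above the sharp sample size (10).

We have not treated local runs with $K>N/4$, kurtoses that tend to zero, or temporally dependent samples. The number of random candidates needed to realize a global run also remains open.

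## APPENDIX A
## PRELIMINARIES

The letters $c$ and $C$ denote positive constants depending only on $\beta$ and the $\beta_q$, unless stated otherwise, and $N$ is large. It suffices to prove a w.h.p. statement along a further subsequence of any subsequence. We may therefore assume that ratios such as $N^2/M$ converge in $[0,\infty]$. Put

$$\varepsilon=\sqrt{N/M},\qquad T(u^4)=\sum_k\kappa_ku_k^4,\qquad D=\hat T-T.$$

The norm of a multilinear form is its maximum over unit vectors. By polarization, the norm of a symmetric four-linear form $F$ is at most $C\max_{|u|=1}|F(u^4)|$.

Since $\kappa_k+2=E(s_k^2-1)^2$, the density bound gives $\kappa_k\ge-2+c$. Also $c\le\Upsilon_k\le C$ for $k\le K$. We often use

$$\Upsilon(x)\le x\ \ (x\ge0),\qquad \Upsilon(x)\le-2\log(1+x/2)\ \ (x\le0),\qquad \Upsilon(x)\le x^2\ \ (|x|\le1).$$

Besides the inequalities of Hoeffding, Bernstein, and Rosenthal, we use two published results.

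- *Densities of projections* [16]. If a random vector has independent coordinates with densities at most $\beta$, its orthogonal projection onto a fixed $r$-dimensional subspace has density at most $(C\beta)^r$, where $C$ is absolute.
- *Hanson–Wright inequality* [17]. If $\xi$ has independent centered coordinates with variance 1 and modulus at most $\Lambda$, then $P(|\xi^TF\xi-\operatorname{tr}F|>\Lambda^2x\|F\|_F)\le2e^{-cx}$ for every fixed matrix $F$ and $x\ge1$.

*Truncation.* By the moment assumption, there is $\Lambda=M^{o(1)}$ with $\Lambda\ge\log^2M$ and $P(|s_k|>\Lambda/2)\le M^{-100}$ for all $k$. Condition on the high-probability event that all $NM$ source values are at most $\Lambda/2$ in modulus, and standardize the sources again.

This preserves independence, and it preserves Assumption 2 up to constants. It changes the kurtoses and the scales by $O(M^{-49})$, which is absorbed in every error term below. Standardization does not affect the values of the components. Hence we assume $|s_k|\le\Lambda$.

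*Large samples of a projection.* Let $z$ be any of the vectors $(s_k^j-Es_k^j)_{k\le N}$, $j=1,2,3$. For a unit vector $u$, the variable $y=u^Tz$ has bounded moments by Rosenthal's inequality. Hoeffding's inequality gives

$$P(|y|>x)\le2\exp(-x^2/2\Lambda^6).$$

The same tail bound holds for $\sum_tv_ty_t$ with a unit vector $v\in\mathbb R^M$. Take a union bound over the supports of $u$ and $v$ and over $1/4$-nets. For support sizes $n$ and $m$, there are at most $(9M)^{n+m}$ pairs. Thus, w.h.p.,

$$\sum_{t\in S}y_t^2\le\Lambda^7(n+|S|) \tag{12}$$

for all $S\subseteq\{1,\dots,M\}$ and all unit $u$ with at most $n$ nonzero entries.

Put $R=\Lambda^4$. Applying (12) to singletons and to $S=\{t:|y_t|>R\}$ gives

$$\max_ty_t^2\le2\Lambda^7n,\qquad\#\{t:|y_t|>R\}\le n,\qquad\sum_{|y_t|>R}y_t^2\le2\Lambda^7n. \tag{13}$$

## APPENDIX B
## ERRORS OF THE SAMPLE CUMULANTS

**Lemma 5:** Let $M\ge N^{6/5}$, and let $n_0\le N$ tend to infinity. Put $\zeta_n=\sqrt{n\log n/M}$. The following hold w.h.p.

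(a) $\|\hat\Sigma-I\|\le C\varepsilon$, and the matrix $\big(D(e_k^3,e_l)\big)_{k,l}$ has operator norm at most $C\varepsilon$.

(b) Uniformly over $n_0\le n\le N$ and unit vectors $u$ supported on the last $n$ coordinates,

$$-C\zeta_n\le D(u^4)\le(1+o(1))\frac{n^2}{M}+C\zeta_n. \tag{14}$$

(c) Suppose that $N^2/M\le C$. For unit vectors $u_1,\dots,u_4$, where $u_1$ and $u_2$ have at most $p_1$ and $p_2$ nonzero entries,

$$|D(u_1,u_2,u_3,u_4)|\le C\varepsilon+\Lambda^C\sqrt{p_1p_2}\,\varepsilon^2. \tag{15}$$

*Proof:* Note that $\Lambda^C\varepsilon\to0$ for every fixed $C$. Fix $m\le4$ variables $y^{(1)},\dots,y^{(m)}$ of the form $u^Tz$. Call a sample *ordinary* if all of them are at most $R$ in modulus, and *exceptional* otherwise.

Let $1\le x\le M^{9/10}$. With probability at least $1-2e^{-x}$, the contribution of the ordinary samples to $\hat E\prod_jy^{(j)}$ is within $C\sqrt{x/M}$ of $E\prod_jy^{(j)}$. This is Bernstein's inequality, since the variance is bounded, $R^4x/M\le\sqrt{x/M}$, and the truncation bias is at most $1/M$.

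The exceptional contribution is bounded by (12) and (13).

- For $m\le2$ and supports of size at most $n$, it is at most $\Lambda^Cn/M$.
- For $m=3$, it is at most $\Lambda^C\sqrt N\varepsilon^2$.
- For $m=4$, it is at most $\Lambda^C\sqrt{p_1p_2}\,\varepsilon^2$. Here we bound the first two factors by their maxima, and apply Cauchy–Schwarz to the other two over at most $4N$ samples.

For $y=u^T\mathbf s$, write $m_j=\hat Ey^j$. Expanding the definition gives

$$\hat T(u^4)=m_4-3m_2^2-4m_3m_1+12m_2m_1^2-6m_1^4. \tag{16}$$

*Part (a).* Use $1/10$-nets and $x=CN$ with $m=1,2$. The sample means of the vectors $z$ have norm $O(\varepsilon)$. For $j=1,2,3$, the matrix of sample covariances $\widehat{\operatorname{cov}}(s_k^j,s_l)$ is within $C\varepsilon$ of $\operatorname{diag}(Es_k^{j+1})$ in operator norm. The case $j=1$ is the first claim. The second follows from

$$\hat T(e_k^3,e_l)=\widehat{\operatorname{cov}}(s_k^3,s_l)-3\bar s_k\widehat{\operatorname{cov}}(s_k^2,s_l)+3(\bar s_k^2-\hat\Sigma_{kk})\hat\Sigma_{kl}.$$

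*Part (c).* Use $1/10$-nets for each of the at most $4^N$ pairs of supports, again with $x=CN$. A four-linear form is bounded by twice its maximum over a product of such nets. This proves (15) for the error of the raw fourth-moment form.

Since $\sqrt N\varepsilon$ is bounded, the same argument with $m=3$ gives $|m_3|\le C$ on the unit sphere. By (16), $D(u^4)$ differs from $m_4-Ey^4$ by $O(\varepsilon)$ on the unit sphere. Polarization completes this part.

*Part (b).* For each $n$, take a $1/n$-net of at most $(3n)^n$ points, and let $x=3n\log n$. The total failure probability over $n\ge n_0$ tends to zero. At each net point,

$$|m_1|+|m_2-1|\le C\zeta_n,\qquad m_4=Ey^4+Q+O(\zeta_n),\qquad Q=\frac1M\sum_{|y_t|>R}y_t^4.$$

Since $|m_3|\le(m_2+m_4)/2\le C+Q$, identity (16) gives

$$D(u^4)=(1+O(\zeta_n))Q+O(\zeta_n).$$

As $Q\ge0$, it remains to bound $Q$ from above. If $n\le M^{1/8}$, then (13) gives $Q\le4\Lambda^{14}n^2/M\le\zeta_n$.

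Let $n>M^{1/8}$. By Hoeffding's inequality, w.h.p. for all such $n$, the Gram matrix of the samples restricted to the last $n$ coordinates is entrywise within $\Lambda^3\sqrt n$ of $nI$. Put $h=\lceil n^{2/5}\rceil$. Any $h$ samples then satisfy

$$\sum y_t^2\le n+h\Lambda^3\sqrt n=(1+o(1))n.$$

The $h$ largest values of $|y_t|$ therefore contribute at most $(1+o(1))n^2$ to $MQ$. Every other sample has $y_t^2\le2n/h$. By (13), these contribute at most $4\Lambda^7n^2/h=o(n^2)$. This proves (14) on the net.

Finally, let $\Delta$ be the norm of $D$ restricted to the last $n$ coordinates. Moving $u$ to the net changes $D(u^4)$ by at most $4\Delta/n$. Hence $\Delta\le C(n^2/M+\zeta_n+\Delta/n)$, so $\Delta\le C(n^2/M+\zeta_n)$. The change is thus $O(\zeta_n)$. □

## APPENDIX C
## PROOF OF THEOREM 1

**Lemma 6:** Let $N+3\le M<N^{6/5}$ and $r=M-N-1$. Then w.h.p. every component satisfies

$$-2+M^{-8}4^{-M/r}\le\hat\kappa(b)\le(1+o(1))N^2/M.$$

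*Proof of the lower bound:* Let $\rho=M^{-4}2^{-M/r}$, and suppose that a component has $\hat\kappa+2=\hat E(y^2-1)^2\le\rho^2$. Let $\sigma\in\{\pm1\}^M$ be the vector of signs of $y$. Since $\big||y_t|-1\big|\le|y_t^2-1|$, we have $|y-\sigma|\le\rho\sqrt M$.

Write $S_k\in\mathbb R^M$ for the sequence of values of source $k$. Then $y=\sum_kb_kS_k-(b^T\bar{\mathbf s})\mathbf 1$. Since $1\le\hat E(b^T\mathbf s)^2\le(\Lambda\sum_k|b_k|)^2$, some $k$ has $|b_k|\ge1/(N\Lambda)$. For this $k$,

$$\operatorname{dist}\big(S_k,\ \operatorname{span}\{\sigma,\mathbf 1,S_l:l\ne k\}\big)\le\rho\sqrt M\,N\Lambda\le\rho M^2.$$

For fixed $\sigma$ and $k$, the span is independent of $S_k$ and has codimension at least $r$. By [16], this event has probability at most $(C\rho M^2)^r$. The union bound over $\sigma$ and $k$ is $N2^M(C\rho M^2)^r=N(C/M^2)^r\to0$.

*Proof of the upper bound:* If $M/N\to1$, the trivial bound $\hat\kappa\le M$ suffices. So assume $M\ge(1+\eta)N$ for a fixed $\eta>0$, on which the constants may now depend. Put

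$$\xi_t=(1,\mathbf s_t^T)^T,\qquad G=\sum_t\xi_t\xi_t^T,\qquad G_t=G-\xi_t\xi_t^T.$$

We first show that, w.h.p.,

$$\|G_t^{-1}\|\le\Lambda^C/M\quad\text{for all }t. \tag{17}$$

Let $X$ have the rows $\xi_{t'}^T$, $t'\ne t$. By (12), $\|X\|\le\Lambda^4\sqrt M$. Consider a unit vector $u=(u_0,u')$.

If $|u'|\le\Lambda^{-5}$, then $|Xu|\ge\sqrt M/2$. Otherwise the coordinates of $Xu$ are independent with densities at most $C\Lambda^5$, by [16]. A volume bound then gives, for $p>0$,

$$P\big(|Xu|\le2\Lambda^{-p}\sqrt M\big)\le(C\Lambda^{5-p})^{M-1}.$$

A $\Lambda^{-p-4}$-net of the sphere has at most $(3\Lambda^{p+4})^{N+1}$ points. For a large constant $p$ depending on $\eta$, the union bound over the net and over $t$ tends to zero. Thus $|Xu|\ge\Lambda^{-p}\sqrt M$ for all unit $u$, which proves (17).

Let $H=(\xi_t^TG^{-1}\xi_{t'})_{t,t'}$ be the projection onto $\operatorname{span}\{\mathbf 1,S_1,\dots,S_N\}$, and let $q_t=\xi_t^TG_t^{-1}\xi_t$. The Sherman–Morrison formula gives

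$$H_{tt'}=\frac{\xi_t^TG_t^{-1}\xi_{t'}}{1+q_t},\qquad0\le\operatorname{tr}G_t^{-1}-\operatorname{tr}G^{-1}\le\|G_t^{-1}\|.$$

Condition on all the samples except the $t$th. By (17) and the Hanson–Wright and Hoeffding inequalities, w.h.p.

$$q_t=\operatorname{tr}G^{-1}+O(\Lambda^C\sqrt N/M),\qquad|H_{tt'}|\le\Lambda^C\sqrt N/M\quad(t\ne t').$$

So the diagonal entries $H_{tt}=q_t/(1+q_t)$ agree with one another up to $O(\Lambda^C\sqrt N/M)$. Their sum is $N+1$. Hence $H$ is entrywise within $\Lambda^C\sqrt N/M$ of $(N/M)I$.

For any component, $v=y/\sqrt M$ is a unit vector in the range of $H$. Let $S$ index its $h=\lceil N^{2/5}\rceil$ largest entries in modulus. Then

$$w:=\sum_{t\in S}v_t^2\le\|H_{SS}\|\le(1+o(1))N/M.$$

The other entries satisfy $v_t^2\le w/h$, and $1/h=o(N/M)$. Therefore

$$\hat\kappa+3=M\sum_tv_t^4\le M(w^2+w/h)\le(1+o(1))N^2/M.\qquad\square$$

*Proof of Theorem 1:* Let $\Pi$ be the projection onto the $N$-dimensional span of the centered source sequences. Some $t$ has $\Pi_{tt}\ge N/M$. The $t$th column of $\Pi$, multiplied by $\sqrt{M/\Pi_{tt}}$, is a component with $y_t^2\ge N$. Hence

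$$\max_b\hat\kappa(b)\ge N^2/M-3. \tag{18}$$

Since $\Upsilon(x)\sim x$ at $+\infty$, this proves the lower bound in (6).

If $M\ge N^{6/5}$, then Lemma 5(a) gives $|b|=1+o(1)$ for all components. Lemma 5(b) with $n=N$ gives $-2+c\le\hat\kappa(b)\le(1+o(1))N^2/M+C$. Thus

$$U\le(1+o(1))N^2/M+C, \tag{19}$$

which proves the upper bound in this range.

If $M<N^{6/5}$, Lemma 6 gives

$$U\le\max\Big\{(1+o(1))\frac{N^2}{M},\ \frac{4M\log2}{r}+O(\log M)\Big\}.$$

Here $\log M=o(\tau_1)$. The ratio of $4M\log2/r$ to $\tau_1$ is $(2\log2+o(1))/r$ when $r\le\sqrt N$, and it is $O(N^{-1/10})$ otherwise. This proves (6). □

## APPENDIX D
## PROOF OF THEOREMS 2 AND 3

By Theorem 1 and (19), there is a constant $\theta_0$ such that $N^2/M>\theta_0$ implies $U<\tau_1$ w.h.p. Enlarging $\theta_0$, we also have $K(1)=0$ in that case, and both theorems hold. We therefore assume

$$\nu:=N/\sqrt M=\sqrt N\,\varepsilon\le\sqrt{\theta_0}.$$

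Passing to a subsequence, either $\nu\to0$ or $\nu$ is bounded away from zero.

Work on the event of Lemma 5 with $n_0=N-K$. The rest of the argument is deterministic and uniform over runs and steps. Every component has $|b|=1+O(\varepsilon)$. For all $k$, Lemma 5 gives

$$\|D\|\le C\nu^2+o(\nu),\qquad\|D(e_k^2,\cdot,\cdot)\|\le C\varepsilon,\qquad\|D(e_k,\cdot,\cdot,\cdot)\|\le\Lambda^C\varepsilon. \tag{20}$$

In particular, $\|\hat T\|\le C$. For $k\le K$, put $g_k=D(e_k^3,\cdot)/\kappa_k$. By Lemma 5(a), the matrix with the rows $g_k$ has norm at most $C\varepsilon$.

*Induction hypothesis.* When step $i$ is reached, the previous components satisfy (7) with distinct indices $\pi(j)\le K$. Moreover, there are vectors $r_j$ such that

$$V_i=\{e_{\pi(j)}+g_{\pi(j)}+r_j:\ j<i\}^\perp,\qquad\omega_i^2:=\varepsilon^2+\sum_{j<i}|r_j|^2\le\varepsilon^2(1+C_1\varepsilon^2)^{i-1}. \tag{21}$$

The constant $C_1$ is fixed in Step 3, and the hypothesis is trivial for $i=1$. Since $N\varepsilon^2\le\theta_0$, it implies $\omega_i=O(\varepsilon)$. In Steps 1–3, terms $O(\varepsilon)$ and $o(1)$ may depend on $C_1$, but the constants written as $C$ do not.

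Let $\mathcal I=\{\pi(j):j<i\}$, and let $P$ be the Euclidean projection onto $V_i$. For $b\in V_i$, (21) gives $b_{\pi(j)}=-(g_{\pi(j)}+r_j)^Tb$. The space $V_i$ has the same dimension as $\operatorname{span}\{e_k:k\notin\mathcal I\}$, and the gap between two subspaces of equal dimension is symmetric. Hence

$$|b_{\mathcal I}|\le C\omega_i|b|\quad(b\in V_i),\qquad|Pe_k-e_k|\le C\omega_i\quad(k\notin\mathcal I). \tag{22}$$

For $k\notin\mathcal I$, the normalized vector $Pe_k$ is a component in $V_i$ with kurtosis $\kappa_k+O(\varepsilon)$. So a global run satisfies

$$\Upsilon(\hat\alpha_i)\ge\Upsilon_k-O(\varepsilon)\quad\text{for every }k\notin\mathcal I. \tag{23}$$

Suppose now that $b=b^{(i)}$ is accepted, and put $\lambda=\hat\alpha_i$. In Steps 1–3, the run is either local with $K\le N/4$ and $i\le K+1$, or global with $i\le K$.

*Step 1: The sources account for a fixed share of $\lambda$.* We show that one of the following holds:

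(i) $|\lambda|$ and $T(b^4)/\lambda$ are bounded below by positive constants.

(ii) $\varepsilon=o(|\lambda|)$ and $T(b^4)/\lambda=1+o(1)$.

In the local case, $n_i\ge3N/4$. Thus $\Upsilon(\lambda)\ge9\nu^2/8$ and $|\lambda|\ge c\nu$. If $\nu\to0$, then (20) gives (ii).

If $\nu$ is bounded below, then (14) gives $-o(1)\le D(b^4)\le\nu^2+o(1)$. A positive $\lambda$ satisfies $\lambda\ge\Upsilon(\lambda)\ge9\nu^2/8$. For either sign of $\lambda$, we obtain $T(b^4)/\lambda\ge1/9-o(1)$, which is (i).

In the global case, let $l\le i$ be the smallest index outside $\mathcal I$. By (23), $|\lambda|\ge c$. We claim that

$$\Upsilon(\lambda)\ge\tau_l-O(\varepsilon). \tag{24}$$

If $l=i$, this is the acceptance condition. If $l<i$, then $\pi(1),\dots,\pi(l)$ are distinct and differ from $l$. So $\pi(j)>l$ for some $j\le l$. Since step $j$ was accepted,

$$\Upsilon_l\ge\Upsilon_{\pi(j)}\ge\tau_j-O(\varepsilon)\ge\tau_l-O(\varepsilon),$$

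and (23) gives (24).

All indices below $l$ belong to $\mathcal I$. By (22), $b$ is within $O(\varepsilon)$ of a unit vector supported on the last $n_l$ coordinates. Then (14) gives $-o(1)\le D(b^4)\le\tau_l/2+o(1)$. With (24), this yields $T(b^4)/\lambda\ge1/2-o(1)$, which is (i).

*Step 2: The component is close to a new source.* Choose $k$ maximizing $q=\kappa_kb_k^2/\lambda$. Then $T(b^4)/\lambda\le q|b|^2$, so $q$ is bounded below by a positive constant. Hence $k\le K$, and $b_k^2$ is at least a constant times $|\lambda|$. Since $\varepsilon^2=o(|\lambda|)$, (22) shows that $k\notin\mathcal I$.

Put $v=Pe_k=e_k+O(\varepsilon)$. In case (i), $|b_k|$ is bounded below. Then (4) and (20) give $\kappa_kb_k^3=\lambda b_k+o(1)$, so $q=1+o(1)$. In case (ii), $q\ge1-o(1)$ holds directly.

By (20), $\hat T(b^2,v^2)=\kappa_kb_k^2+O(\varepsilon)$. Condition (5) therefore gives

$$3q\le1+2b_k^2+o(1).$$

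Hence $b_k^2\ge1-o(1)$. We set $\pi(i)=k$.

*Step 3: The errors do not accumulate.* Write $b/b_k=e_k+\delta$, where $\delta\perp e_k$ and $|\delta|=o(1)$. Since $T(e_k,\delta,\cdot,\cdot)=0$,

$$a:=\hat T\big((e_k+\delta)^3,\cdot\big)/\kappa_k=e_k+g_k+r_i$$

where

$$\kappa_kr_i=3D(e_k^2,\delta,\cdot)+3D(e_k,\delta^2,\cdot)+\hat T(\delta^3,\cdot).$$

By (20),

$$|r_i|\le C\varepsilon|\delta|+\Lambda^C\varepsilon|\delta|^2+C|\delta|^3. \tag{25}$$

In particular, $|r_i|=o(|\delta|)$.

Condition (4) says that $Pa=\mu P\hat\Sigma(e_k+\delta)$ for a scalar $\mu\ne0$. Therefore $V_{i+1}=V_i\cap a^\perp$, which is the first part of (21) for $i+1$.

Also, (22) and Lemma 5(a) give

$$|Pa-e_k|\le C\omega_i+o(|\delta|),\qquad|P\hat\Sigma(e_k+\delta)-(e_k+\delta)|\le C\varepsilon.$$

Comparing the $k$th coordinates gives $\mu=1+o(1)$. Comparing the other coordinates then gives $|\delta|\le C\omega_i$.

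Thus $|\delta|=O(\varepsilon)$, and (25) improves to $|r_i|\le C\varepsilon\omega_i$ for large $N$. Take $C_1$ to be the square of this last constant. Then $\omega_{i+1}^2\le(1+C_1\varepsilon^2)\omega_i^2$, which proves (21) for $i+1$.

Finally, $b=\pm e_k+O(\varepsilon)$ and $\lambda=\hat T(b^4)=\kappa_k+O(\varepsilon)$. This proves (7) and closes the induction.

*Step 4: Step $K+1$ is rejected.* For a local run with $K\le N/4$, acceptance would give a new index $k\le K$ by Step 2, which is impossible.

For a global run, put $d=N-K$ and $x=d/\sqrt M$, which is bounded. By (22), any component in $V_{K+1}$ has the form $b=u+\delta$. Here $u$ is supported on the last $d$ coordinates, $|u|=1+O(\varepsilon)$, and $|\delta|=O(\varepsilon)$. Since $T(u,\cdot,\cdot,\cdot)=0$, (15) gives

$$\hat\kappa(b)=D(u^4)+4D(u^3,\delta)+O(\varepsilon^2)=D(u^4)+O(\varepsilon^2+\Lambda^Cd\,\varepsilon^3).$$

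The error is $o(x)$, because $\varepsilon^2=\nu/\sqrt M$, $d\to\infty$, and $\Lambda^C\varepsilon\to0$. Also $\zeta_d=o(x)$. Thus (14) gives

$$-o(x)\le\hat\kappa(b)\le(1+o(1))x^2+o(x).$$

If $x\to0$, then $\hat\kappa(b)=o(x)$ and $\Upsilon(\hat\kappa(b))=o(x^2)$. If $x$ is bounded below, then $\Upsilon(\hat\kappa(b))\le(1+o(1))x^2$. In both cases the value is less than $2x^2\le\tau_{K+1}$. This proves Theorem 2.

*Step 5: Counting.* Consider a global run that reaches a step $i\le K$. Some index at most $i$ is still available, so (23) gives $\Upsilon(\hat\alpha_i)\ge\Upsilon_i-O(\varepsilon)$.

If step $i$ is accepted, some $j\le i$ has $\pi(j)\ge i$. The index $\pi(i)$ was available at step $j$. So (23) and (7) give

$$\Upsilon_{\pi(i)}\le\Upsilon_{\pi(j)}+O(\varepsilon)\le\Upsilon_i+O(\varepsilon).$$

Thus, at accepted steps, both $\Upsilon(\hat\alpha_i)$ and $\Upsilon_{\pi(i)}$ equal $\Upsilon_i+O(\varepsilon)$.

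Since $\Upsilon_i\ge c$ and $\varepsilon\to0$, a reached step is accepted if $\Upsilon_i\ge(1+\eta)\tau_i$. It can be accepted only if $\Upsilon_i\ge(1-\eta)\tau_i$. This proves (9). The statements about $M_*$ follow, because $K(\gamma)=K$ is equivalent to $M\ge\gamma M_*$. □

## APPENDIX E
## PROOF OF THEOREM 4

The explicit Gaussian calculations below refer to the original, untruncated sources.

*Part 1.* Let $M$ be odd, and let $\sigma$ be the sign vector of a component. Then $|\hat E\sigma|\ge1/M$, while $\hat Ey=0$. Hence $\hat\kappa+2\ge\hat E(y-\sigma)^2\ge M^{-2}$. Since also $\hat\kappa\le M$, we have $U\le M<\tau_1$ for large $N$.

Let $M$ be even, and call $\sigma\in\{\pm1\}^M$ *balanced* if its entries sum to zero. If $M=N+1$, every balanced vector is almost surely a component, and $U=\infty$.

If $M=N+2$, the centered source sequences span a uniformly distributed hyperplane of $\mathbf 1^\perp$. Its unit normal $w$ can be realized as the normalized projection onto $\mathbf 1^\perp$ of a standard Gaussian vector $g\in\mathbb R^M$. This projection has norm at least $\sqrt M/2$ w.h.p.

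Put $\rho=e^{-0.6M}$. Let $Z$ count the balanced $\sigma$ with $|\sigma^Tg|\le\rho\sqrt M$. Since $\log2>0.6$,

$$EZ\sim\binom{M}{M/2}\frac{2\rho}{\sqrt{2\pi}}\to\infty.$$

For two balanced vectors with overlap $o=\sigma^T\sigma'/M\ne\pm1$, the probability that both are counted is at most $(2\rho)^2/(2\pi\sqrt{1-o^2})$. For such pairs $1-o^2\ge4/M$, so

$$(1-o^2)^{-1/2}\le1+o^2\sqrt M/2.$$

The average of $o^2$ over all pairs is $1/(M-1)$. Therefore

$$EZ^2\le2EZ+\big(1+O(M^{-1/2})\big)(EZ)^2,$$

and $Z>0$ w.h.p.

For a counted $\sigma$, we have $|\sigma^Tw|\le2\rho$. Normalizing $\sigma-(\sigma^Tw)w$ gives a component whose values are all within $C\rho$ of $\pm1$. It has $\hat\kappa+2\le C\rho^2$. Hence $U\ge2.4M-C>2M>\tau_1$.

*Part 2.* If $\theta=\infty$, the claim follows from (18). If $\theta<\infty$, Lemma 5 gives $|\hat\kappa(b)|\le(1+o(1))\nu^2+o(\nu)$ for all components, where $\nu=N/\sqrt M$. Thus $\hat\kappa(b)^2\le(\theta+o(1))\nu^2$, and nothing is accepted when $\theta<8$.

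If $8<\theta<\infty$, project the data onto $\mathbf s_1/|\mathbf s_1|$. The first sample has squared value $(1+o(1))N$ w.h.p., and the others are independent standard Gaussian variables. So $(m_1,m_2,m_3,m_4)\to(0,1,0,3+\theta)$ in probability. The kurtosis of this projection tends to $\theta$, and $\theta^2>8\theta$.

*Part 3.* By (18), $U\ge(1-o(1))N^2/M$, which exceeds the modified threshold.

*Part 4.* Here $\nu\to0$. Apply Lemma 5 with $n_0=N$. Then (20) gives $\|D\|=o(1)$, and (23) gives $|\lambda|\ge c$ at every step $i\le K$. So alternative (i) of Step 1 in Appendix D holds without any condition on $d$, and Steps 2 and 3 apply unchanged. Since $\tau_1\to0$, the first $K$ steps are all accepted w.h.p.

At step $K+1$, we have $Pe_N=e_N+O(\varepsilon)$. By (20), the corresponding component has kurtosis

$$(1+O(\varepsilon))\,\hat T(e_N^4)+O(\varepsilon^2),$$

and $\sqrt M\varepsilon^2=\nu\to0$. The fourth sample cumulant of a standard Gaussian variable satisfies $\sqrt M\,\hat T(e_N^4)\to\mathcal N(0,24)$ in distribution.

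Since $\Upsilon(x)\sim x^2/4$ at zero, $M$ times the non-Gaussianity of this component converges in distribution to $6\chi_1^2$. A global run accepts step $K+1$ whenever this quantity is at least $M\tau_{K+1}=2d(d+1)$. □
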